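# THE RESTART LENGTH NEEDED BY NEWTON GMRES SCHWARZ METHODS FOR LAYERED DIFFUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching lower and upper bounds are given for the restart length that makes Newton's method locally convergent when the linear step is solved by Schwarz preconditioned GMRES in the Euclidean norm. The Jacobian at the solution is a layered seven-point diffusion matrix of bounded contrast on a cube with mesh size $1/N$. The subdomains are a bounded number of slabs of comparable width, with overlap width $\delta\le N^{-1/2}$, exact local solvers, and no coarse grid. The required restart length has the exact order $\delta^{-1/2}(\log N)^{3/4}(\log\log N)^{-1/8}$. This holds for additive and two-color multiplicative Schwarz, restricted or not, applied on the left or on the right. Below a constant multiple of this length, there are open sets of initial vectors, arbitrarily near the solution, from which the iterates converge to a point that is not a solution. The result applies to a radiative transport problem for which one stationary Schwarz iteration per Newton step is known to suffice.

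**Key words.** Nonlinear systems. Newton's method. Additive Schwarz. Multiplicative Schwarz. Restarted GMRES. Stagnation. Lower bounds.

**AMS subject classifications.** 65H10, 65F10, 65N55

## 1. Introduction and Preliminaries.

Consider a nonlinear system in $\mathbb R^n$,

$$F(x)=0,\tag{1.1}$$

with a solution $x^*$. A Newton-iterative method computes

$$x^{(\ell+1)}=x^{(\ell)}-\alpha_\ell z^{(\ell)},\qquad 0<\alpha_\ell\le1,\tag{1.2}$$

where $z^{(\ell)}$ is obtained by an inner iteration, started at zero, for

$$F'(x^{(\ell)})z=F(x^{(\ell)}).\tag{1.3}$$

Arnal, Migallón, Penadés, and Szyld [1] analyze the case in which $\alpha_\ell=1$ and the inner iteration is a Schwarz method. When the Jacobians are nonsingular $M$-matrices, their theorems give local convergence for any fixed number of inner iterations, even one. Their experiments, on a radiative transport problem in a cube, use the Schwarz methods instead as preconditioners for GMRES [18]. In this paper we determine how far the theorems extend to this second algorithm.

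We work with a class of layered problems that contains the radiative transport problem. The cube has mesh size $1/N$ and is divided into a bounded number of slabs of comparable width, with overlap width $\delta\le N^{-1/2}$. Local solvers are exact, and there is no coarse grid. We prove that local convergence fails if the restart length is below a constant multiple of

$$m_N=\delta^{-1/2}\,\frac{(\log N)^{3/4}}{(\log\log N)^{1/8}},\tag{1.4}$$

and that it holds above another constant multiple; see Theorem 4.2. The failure occurs on open sets of initial vectors, and neither further restarts nor shorter steps $\alpha_\ell$ remove it.

The closest earlier work is that of Cai and Zou [7]. They give examples in which the symmetric part of the additive Schwarz preconditioned matrix is indefinite, so that GMRES can stagnate for one step. In the other direction, a change of norm as in Sarkis and Szyld [19], combined with the small overlap estimate of Dryja and Widlund [10], shows that $O(\delta^{-1/2}\log N)$ steps suffice for additive Schwarz. For the problems considered here, (1.4) closes the gap between these bounds and shows that neither is sharp. For stagnation and other prescribed behavior of GMRES on specially constructed matrices, see [12], [13], [17], [20].

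The form of (1.4) has the following explanation. In the Euclidean norm, a Schwarz iteration amplifies smooth interface data by a power of $N$. To offset this, a residual polynomial has to remove about $\log N$ clusters of small eigenvalues. These clusters are indexed by the integers that are sums of two squares, and the iterated logarithm comes from the density of those integers.

In section 2 we reduce the Schwarz methods to the interfaces, a standard device; cf. [8], [11]. The linear bounds are proved in section 3 and carried over to (1.2) in section 4. The radiative transport problem is treated in section 5.

We first fix the algorithm and recall two known results. Given a preconditioner $M(x)$, put

$$r(x)=M(x)^{-1}F(x),\quad B(x)=M(x)^{-1}F'(x)\qquad\text{(left preconditioning)},$$

$$r(x)=F(x),\quad B(x)=F'(x)M(x)^{-1}\qquad\text{(right preconditioning)}.$$

A *GMRES cycle of length $j$* subtracts from the current linear residual $r$ its orthogonal projection onto $\operatorname{span}\{Br,\dots,B^jr\}$. In a *Newton GMRES step* at $x$, one starts from $r(x)$, performs finitely many cycles with $B=B(x)$, and uses the resulting approximate solution of (1.3) in (1.2). Arithmetic is exact, and $\|\cdot\|$ is the Euclidean norm.

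Let $\mathcal S$ be the set of integers that are sums of two integer squares.

**THEOREM 1.1.** [16], [14] *There is a constant $K_0>0$ such that, as $X\to\infty$,*

$$|\mathcal S\cap[0,X]|\sim \frac{K_0X}{\sqrt{\log X}},\qquad |\mathcal S\cap[X-X^a,X+X^a]|\sim\frac{2K_0X^a}{\sqrt{\log X}},$$

*for each fixed $a\in(7/12,1)$.*

See also [4, sections 1.1–1.2]. Taking $a=3/5$, we obtain an absolute constant $c>0$ such that, for large $X$,

$$|\mathcal S\cap[X,X+Y]|\ge cY/\sqrt{\log X}\qquad\text{if } X^{2/3}\le Y\le X.\tag{1.5}$$

**THEOREM 1.2.** [15] *If each entry of a square matrix is either identically zero or a positive log-convex function of a real parameter, then its spectral radius is identically zero or log-convex.*

## 2. Schwarz Methods on Slabs.

Let $h=1/N$ and $\mathbb R^n=\mathbb R^{N-1}\otimes\mathbb R^{N^2}$. The first index $i=1,\dots,N-1$ numbers the layers of the grid. Let $\Delta$ be the graph Laplacian of the $N\times N$ grid, i.e., the five-point matrix with Neumann conditions. Fix $K\ge2$. We call $A$ *layered* if

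$$A=\big(A_0\otimes I+\operatorname{diag}(b_i)\otimes\Delta\big)(D\otimes I),\qquad D=\operatorname{diag}(d_i),\tag{2.1}$$

where $A_0$ is the symmetric matrix with

$$v^TA_0v=\sum_{i=0}^{N-1}a_i(v_{i+1}-v_i)^2,\qquad v_0=v_N=0,$$

and all $a_i,b_i,d_i$ lie in $[1/K,K]$. Such a matrix is a nonsingular $M$-matrix, in general nonsymmetric.

Let $p\ge2$, and let $0=N_0<\dots<N_p=N-1$ satisfy $N_j-N_{j-1}\ge N/K$. The $j$th slab owns the layers $N_{j-1}<i\le N_j$. Adding $s\ge0$ layers on each interior side gives the overlapping slab $S_j$. We set

$$w=2s+1,\qquad\delta=wh,\qquad\text{and assume } w\le\sqrt N .$$

Let $R_j$ be the restriction to $S_j$, let $P_j=R_j^T(R_jAR_j^T)^{-1}R_jA$, and let $\chi_j$ be the diagonal projector onto the owned layers. The additive, restricted additive [6], multiplicative, and restricted multiplicative Schwarz methods have the iteration matrices

$$T_{AS}=I-\sum_jP_j,\quad T_{RAS}=I-\sum_j\chi_jP_j,\quad T_{MS}=\prod_j(I-P_j),\quad T_{RMS}=\prod_j(I-\chi_jP_j).\tag{2.2}$$

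In the products, the odd slabs act first and the even slabs second. In each case the preconditioner is given by $M^{-1}=(I-T)A^{-1}$. A damping factor would not change the GMRES iterates. Throughout, $B$ is any of the eight matrices $M^{-1}A$ and $AM^{-1}$.

In sections 2 and 3, the positive constants $c,C,c_0,C_1,\dots$ depend only on $K$, and $N$ is larger than a constant depending only on $K$. We write $f\asymp g$ for $cg\le f\le Cg$.

### 2.1. Reduction to the Interfaces.

The eigenvalues of $\Delta$ are $(\pi ht_k)^2$, $k\in\{0,\dots,N-1\}^2$, where

$$t_k^2=\langle k_1\rangle^2+\langle k_2\rangle^2,\qquad \langle j\rangle=\frac2{\pi h}\sin\frac{\pi jh}2 .$$

Elementary bounds for the sine give

$$\frac2\pi|k|\le t_k\le|k|,\qquad |k|^2-t_k^2\le h^2|k|^4.\tag{2.3}$$

For $0\le t\le\sqrt8/(\pi h)$, let

$$A(t)=A_0+(\pi ht)^2\operatorname{diag}(b_i).$$

This matrix is symmetric positive definite, with condition number at most $Ch^{-2}$. From now on $T=T(t)$ denotes a matrix (2.2) formed from $A(t)$. An orthogonal diagonalization of $\Delta$ turns $B$ into the direct sum of the blocks $B_{t_k}$, where

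$$I-B_t=D^{-1}TD\quad\text{(left)},\qquad I-B_t=A(t)TA(t)^{-1}\quad\text{(right)}.\tag{2.4}$$

A vector $v$ is *harmonic* at $i$ if $(A(t)v)_i=0$. Let $O$ be the set of indices that belong to two slabs, and let

$$\Gamma=\{N_j-s,\ N_j+s+1:\ 1\le j<p\}.$$

Each point of $\Gamma$ lies in one slab and is an exterior boundary point of a neighboring slab. Write $\Gamma=\Gamma_o\cup\Gamma_e$, where $\Gamma_o$ consists of the boundary points of the odd slabs and $\Gamma_e$ of those of the even slabs. Each set has $p-1$ elements.

Given values on $\Gamma$, extend them harmonically into each slab and read off the new values on $\Gamma$. This defines a nonnegative matrix

$$J=J(t)=\begin{pmatrix}0&J_{oe}\\J_{eo}&0\end{pmatrix}.$$

For AS and RAS put $\kappa=1$, let $G_1$ be the restriction to $\Gamma$, and let $J_1=J$. For MS and RMS put $\kappa=2$, let $G_2$ be the restriction to $\Gamma_o$, and let $J_2=J_{oe}J_{eo}$. Finally, let $W=T(I+T)/2$.

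The matrix $I-P_j$ replaces the values in $S_j$ by the harmonic extension of the boundary values. This and the maximum principle give the following properties for all four methods.

(i) $G_\kappa T=J_\kappa G_\kappa$ and $\|T\|_\infty\le3$.

(ii) $W=WG_\kappa^TG_\kappa$.

(iii) $Tv=0$ if $v$ vanishes on $\Gamma\cup O$.

(iv) For every $v$, the vector $Tv$ is harmonic outside $\Gamma\cup O$.

For (ii) and (iii), note that $T$ vanishes on $\ker G_\kappa$ for RAS, MS, and RMS. For AS, it acts on $\ker G_1$ as minus the diagonal projector onto $O$. For (iv), note that on the indices belonging only to $S_j$, the vector $Tv$ agrees with a vector harmonic in $S_j$.

### 2.2. Estimates for the Blocks.

We begin with a lemma on harmonic vectors. Its mirror image holds as well.

**LEMMA 2.1.** *Let $\psi$ be harmonic for $i_0<i<i_1$, with $\psi_{i_0}=0<\psi_{i_1}$. For $i_0<i<i_1$, the quantity $\log(\psi_{i+1}/\psi_i)$ is a positive, increasing, concave function of $t^2$. If $i-i_0\ge N/(2K)$, it is at most $Ch(1+t)$, and its derivative with respect to $t$ is at least $ch$ for $t\ge1$.*

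*Moreover, if $i_1-i_0\ge N/(2K)+1$, every $v$ harmonic for $i_0<i<i_1$ satisfies*

$$|v_{i+1}-v_i|\le Ch(1+t)\max(|v_{i_0}|,|v_{i_1}|),\qquad i_0\le i<i_1.\tag{2.5}$$

*Proof.* Put $\mu=(\pi ht)^2$. Summation by parts gives $\psi_{i+1}/\psi_i=1+\omega_i/a_i$, where

$$\omega_i=\min_{v_{i_0}=0,\ v_i=1}\ \sum_{j=i_0}^{i-1}a_j(v_{j+1}-v_j)^2+\mu\sum_{j=i_0+1}^{i}b_jv_j^2 ,$$

and the minimizer is $\psi/\psi_i$. Thus $\omega_i$ is positive, increasing, and concave in $\mu$, which proves the first assertion.

Let $i-i_0\ge N/(2K)$. A test vector that falls linearly to zero over $\min(i-i_0,\lceil\mu^{-1/2}\rceil)$ layers gives $\omega_i\le Ch(1+t)$. The flux $a_j(\psi_{j+1}-\psi_j)$ is positive and nondecreasing in $j$, so

$$0<\psi_{j+1}-\psi_j\le K\omega_i\psi_i,\qquad i_0\le j\le i.\tag{2.6}$$

Hence $\psi_j\ge\psi_i/2$ for at least $1/(2K\omega_i)$ indices $j\le i$, and

$$\frac{d\omega_i}{d\mu}=\sum_{j=i_0+1}^ib_j\frac{\psi_j^2}{\psi_i^2}\ge\frac{c}{h(1+t)} .$$

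Since $d\mu/dt=2\pi^2h^2t$ and $\omega_i\le C$, the bound on the derivative follows. Finally, $v$ is a combination of $\psi$ and its mirror counterpart, so (2.6) with $i=i_1-1$ gives (2.5). $\square$

Let $\lambda(t)$ be the spectral radius of $J(t)$, and let $\Phi(t)=-\log\lambda(t)$.

**LEMMA 2.2.** *We have $\Phi(t)\asymp\delta(1+t)$. For $1\le t<t'$, we have $\Phi(t')-\Phi(t)\asymp\delta(t'-t)$.*

*Proof.* Up to reflection, each nonzero entry of $J$ has the form

$$\frac{\psi_\gamma}{\psi_{i_1}}=\prod_{i=\gamma}^{i_1-1}\frac{\psi_i}{\psi_{i+1}},$$

where $i_0,i_1$ are the boundary points of a slab and $\gamma\le i_1-w$. By Lemma 2.1, every factor is decreasing and log-convex in $t^2$. The quantitative bounds of that lemma apply to the last $w$ factors. Therefore, entrywise,

$$J(t)\le J(0),\qquad J(t')\le e^{-c\delta(t'-t)}J(t)\quad(1\le t<t').$$

The two entries that couple $N_1-s$ and $N_1+s+1$ have exactly $w$ factors each. The corresponding principal submatrix gives $\Phi(t)\le C\delta(1+t)$.

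For $t=0$, harmonic vectors are affine in $\xi_i=h\sum_{j<i}1/a_j$. Put $v_i=\xi_i(\xi_N-\xi_i)$. If $\gamma\in\Gamma$ lies in the slab with boundary points $i_0,i_1$, then

$$(J(0)G_1v)_\gamma=v_\gamma-(\xi_\gamma-\xi_{i_0})(\xi_{i_1}-\xi_\gamma)\le(1-c\delta)v_\gamma .$$

Thus $\Phi(0)\ge c\delta$, and both lower bounds follow.

By Theorem 1.2, $\Phi$ is concave in $t^2$. As it is also nonnegative, $\Phi(t')\le(t'/t)^2\Phi(t)$. This gives the remaining upper bound for $t'\le2t$, and the general case follows by subdivision. $\square$

In particular, $B$ is nonsingular: if $Tv=v$, then $G_\kappa v=0$ by (i), and $v=Wv=0$ by (ii).

**LEMMA 2.3.** *The eigenvalues of $J(t)$ are $\pm\lambda_j(t)$, with $\lambda=\lambda_1\ge\dots\ge\lambda_{p-1}\ge0$. Put $y_j(t)=1-\lambda_j(t)^2$.*

(1) *For a real polynomial $q$, let $f(z)=\frac12z(1+z)\,q(1-z^{2/\kappa})$. Then*
$$\|f(I-B)\|\le Ch^{-4}\max_{k,j}|q(y_j(t_k))|.$$

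(2) *If $t\le t'\le(1+\varepsilon)t$ with $0\le\varepsilon\le1$, then $|1-y_j(t)/y_j(t')|\le C\varepsilon$.*

*Proof.* The matrix $T_{AS}$ is self-adjoint in the $A(t)$ inner product, and it leaves $\ker G_1$ invariant. By (i), its restriction to the orthogonal complement is represented by $J$. Hence $J$ is self-adjoint in the inner product given by the Schur complement of $A(t)$ on $\Gamma$, whose condition number is at most $Ch^{-2}$. The spectrum of $J$ is therefore real, and it is symmetric by the block form of $J$.

By (i) and (ii),

$$f(T)=WG_\kappa^T\,q(I-J_\kappa^{2/\kappa})\,G_\kappa .$$

The middle factor is $q(I-J^2)$ or a diagonal block of it, so its norm is at most $Ch^{-1}\max_j|q(y_j(t))|$. Also $\|W\|\le6\sqrt N$, and the similarities in (2.4) cost at most $Ch^{-2}$. This proves (1).

On $\ker G_1$, the eigenvalues of $T_{AS}$ lie in $\{0,-1\}$. Thus the numbers $1-\lambda_j$ are the $p-1$ smallest eigenvalues of the pencil $(A(t),M_{AS}(t))$. We have $A(t)\preceq A(t')\preceq(1+\varepsilon)^2A(t)$, and the same inequalities hold for $M_{AS}$. By the minimax principle, each $1-\lambda_j$ changes by a factor between $(1+\varepsilon)^{-2}$ and $(1+\varepsilon)^2$. This implies (2). $\square$

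The next lemma expresses the nonnormality of the blocks. Put

$$y(t)=1-\lambda(t)^\kappa .$$

**LEMMA 2.4.** *There are constants $c_0\le1/2$ and $c_1$ with the following property. If $1\le t\le c_0/\delta$ and $\eta$ is real with $|\eta|\le c_1/\sqrt{y(t)}$, then there is a real unit vector $r$ such that*

$$r^T(I-B_t)^jr=\eta\,(1-y(t))^{j-1}\qquad\text{for all } j\ge1.$$

*Proof.* Let $\zeta=\lambda(t)^\kappa$, an eigenvalue of $J_\kappa$. For $c_0$ small, Lemma 2.2 gives $\zeta\ge1/2$ and $y(t)\asymp\delta t$.

For left preconditioning, let $Z=T$, take $g\ne0$ with $J_\kappa g=\zeta g$, and put $\varphi=WG_\kappa^Tg$. By (i) and (ii),

$$Z\varphi=\zeta\varphi,\qquad G_\kappa\varphi=\tfrac12\zeta(1+\zeta)g,\qquad\|\varphi\|_\infty\le6\|g\|_\infty .$$

For right preconditioning, let $Z=(I-B_t)^T=A(t)^{-1}T^TA(t)$, take $g\neq0$ with $J_\kappa^Tg=\zeta g$, and put $\varphi=A(t)^{-1}G_\kappa^Tg$. Then $Z\varphi=\zeta\varphi$ by (i), and $|\varphi|$ attains its maximum on $\Gamma$.

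In both cases $\varphi$ is harmonic outside $\Gamma\cup O$, and $|\varphi_\gamma|\ge\|\varphi\|_\infty/16>0$ for some $\gamma\in\Gamma$. Moreover, $Z$ annihilates the vectors that vanish on $\Gamma\cup O$. This follows from (iii) in the first case and from (iv) in the second.

Write $\varphi=\varphi'+\varphi''$, where $\varphi'$ is the part supported on $\Gamma\cup O$. Then $Z\varphi''=0$ and $Z^j\varphi'=\zeta^j\varphi$ for $j\geq1$. Applying (2.5) on the side of $\gamma$ away from the overlap, we find

$$\|\varphi\|^2\ge\frac c{ht}\|\varphi\|_\infty^2,\qquad\text{while}\qquad\|\varphi'\|^2\le Cw\|\varphi\|_\infty^2 .$$

In the left case, now replace $Z,\varphi,\varphi',\varphi''$ by $D^{-1}TD,D^{-1}\varphi,D^{-1}\varphi',D^{-1}\varphi''$. Only the constants change. For $c_0$ small, the ratio $\sigma=\|\varphi''\|/\|\varphi'\|$ is therefore at least $\max(2,c/\sqrt{y(t)})$.

The vectors $\varphi'$ and $\varphi''$ are orthogonal. The unit vector $r=\cos\theta\,\varphi'/\|\varphi'\|+\sin\theta\,\varphi''/\|\varphi''\|$ satisfies

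$$r^T(I-B_t)^jr=r^TZ^jr=\zeta^j(\cos^2\theta+\sigma\cos\theta\sin\theta).$$

As $\theta$ runs over $[-\pi/4,\pi/4]$, the last factor takes every value in $[-\sigma/4,\sigma/4]$. $\square$

## 3. GMRES with Schwarz Preconditioners.

Lemmas 2.3 and 2.4 reduce both bounds to questions about polynomials on a discrete set. It is well known that discreteness matters in such questions; see [9] for equally spaced points and [5] for Krylov subspace methods.

### 3.1. Stagnation for Short Cycles.

Let $\tau$ be a parameter, larger than a suitable constant and at most $\log N$. By Lemma 2.2, for $\tau\le t<t'\le c_0/\delta$,

$$y(t)\asymp\delta t,\qquad y(t')-y(t)\asymp\delta(t'-t).\tag{3.1}$$

Put $\varepsilon=\sqrt{y(\tau)}\asymp\sqrt{\delta\tau}$ and $\bar y=y(c_0/\delta)\asymp1$, and define

$$Y(\theta)=\varepsilon^2+(\bar y-\varepsilon^2)\sin^2(\theta/2).$$

The equation $Y(\theta(t))=y(t)$ defines an increasing bijection $\theta(t)$ from $[\tau,c_0/\delta]$ onto $[0,\pi]$. We call the points $\theta(t_k)$ *nodes*.

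**LEMMA 3.1.** *There is an integer $L\asymp\tau^2/\sqrt{\log\tau}$ such that every subinterval of $[0,\pi]$ of length $\varepsilon$ contains nodes $\theta_1,\dots,\theta_L$ with*

$$\prod_{j\ne i}|\theta_i-\theta_j|\ge(c\varepsilon)^{L-1},\qquad i=1,\dots,L.$$

*Proof.* Let $\bar\theta$ be the midpoint of the subinterval, and let $[t_0,t_0+u]$ be the preimage of its middle third. On the middle third, $\sin\theta\asymp\sin\bar\theta\ge c\varepsilon$. Hence (3.1) gives

$$u\asymp\frac{\varepsilon\sin\bar\theta}\delta\ge c\tau,\qquad|\theta(t)-\theta(t')|\asymp\varepsilon\frac{|t-t'|}u\quad\text{on }[t_0,t_0+u].\tag{3.2}$$

Let $n_1=\lceil\log\tau\rceil$ and $n_2=\lfloor c_2\tau^2/(n_1\sqrt{\log\tau})\rfloor$, with $c_2$ small. Divide $[t_0,t_0+u]$ into $2n_1$ parts of length $u'=u/(2n_1)$. We claim that each part $[v,v+u']$ contains $n_2$ of the numbers $t_k$, at mutual distances at least $u\tau^{-7}$.

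Suppose first that $t_0\le\tau^4$. Then $y(t_0)$ is small and $\sin\bar\theta\asymp\sqrt{y(t_0)}$. Thus $u\asymp\sqrt{\tau t_0}$ and $v\asymp t_0$. The interval $[v^2+1,(v+u')^2]$ has length of order $\tau^{1/2}v^{3/2}/n_1$, and (1.5) applies to it. Since $\tau\le v\le C\tau^4$, it contains at least $n_2$ integers $\nu=|k|^2$. For each of these, (2.3) gives $\nu-\frac12\le t_k^2\le\nu$. The corresponding $t_k$ lie in $[v,v+u']$ and are at least $c\tau^{-4}\ge u\tau^{-7}$ apart.

Suppose now that $t_0>\tau^4$. We use the greedy argument of [3]. The numbers $\langle j\rangle$ increase from $0$ to beyond $N/2$ in steps of at most one. Given $t\in[t_0,t_0+u]$, we can therefore choose $k_1$ with $0\le t^2-\langle k_1\rangle^2\le2t$, and then $k_2$ with $0\le t^2-t_k^2\le2\sqrt{2t}$. It follows that $0\le t-t_k\le3\tau^{-2}$. Divide the part into $2n_2$ equal pieces. Their length $u/(4n_1n_2)$ is at least $c/\tau$, so each contains some $t_k$. Taking one from every second piece proves the claim.

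Use the points in every second part, so that $L=n_1n_2$. Points in the $i$th and $j$th selected parts are at least $|i-j|u/(2n_1)$ apart, and

$$\prod_{j\ne i}|i-j|=(i-1)!\,(n_1-i)!\ge\Big(\frac{n_1}{2e}\Big)^{n_1-1}.$$

Since $\tau\le e^{n_1}$, the product of the distances from one point to all the others is at least

$$u^{L-1}\,\tau^{-7(n_2-1)}\,(4e)^{-n_2(n_1-1)}\ge\Big(\frac u{4e^8}\Big)^{L-1}.$$

The lemma follows from (3.2). $\square$

**LEMMA 3.2.** *There is a constant $c_3$ such that every real polynomial $q$ of degree at most $c_3m_N$ satisfies*

$$|q(0)|\le\delta^{1/4}S,\qquad\text{where } S=\max_{1\le t_k\le c_0/\delta}\frac{|q(y(t_k))|}{\sqrt{y(t_k)}} .$$

*Proof.* Let $\tau,\varepsilon,L$ be as above, and let $q$ have degree $m\le L/(5\varepsilon)$. Then $Q(\theta)=q(Y(\theta))$ is an even real trigonometric polynomial of degree $m$. Put $\Omega(\theta)=1+\varepsilon-e^{i\theta}$. For real $\theta$,

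$$|\Omega(\theta)|^2=\varepsilon^2+4(1+\varepsilon)\sin^2(\theta/2)\asymp Y(\theta).$$

Let $U$ be the maximum of $|Q/\Omega|$ on the real line, attained at $\theta_*\in[0,\pi]$, and let $\Omega_*=|\Omega(\theta_*)|\ge\varepsilon$.

The function $e^{im\theta}Q(\theta)/\Omega(\theta)$ is analytic in the variable $e^{i\theta}$ on the closed unit disk. Hence

$$|Q(\theta)|\le U|\Omega(\theta)|\,e^{m\operatorname{Im}\theta},\qquad\operatorname{Im}\theta\ge0.\tag{3.3}$$

In this half-plane $|\Omega'|\le1$. Since $Q$ is real on the real line, we obtain $|Q|\le6U\Omega_*e^L$ on the whole disk $|\theta-\theta_*|\le5\varepsilon$.

Choose an interval of length $\varepsilon$ in $[0,\pi]$ that contains $\theta_*$, and interpolate $Q$ at the $L$ nodes of Lemma 3.1. On this interval, Cauchy's estimate gives

$$|Q^{(L)}|/L!\le6U\Omega_*e^L(4\varepsilon)^{-L}.$$

The interpolation error at $\theta_*$ is thus at most $6U\Omega_*(e/4)^L\le U\Omega_*/2$, since $L\ge7$. At the nodes we have $|Q|\le CS\Omega_*$, and each Lagrange basis polynomial has modulus at most $c^{1-L}$ at $\theta_*$. As $|Q(\theta_*)|=U\Omega_*$, it follows that $U\le e^{CL}S$.

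The equation $Y(i\sigma)=0$ has a solution with $0<\sigma\le C\varepsilon$. By (3.3),

$$|q(0)|\le U(\varepsilon+\sigma)e^{m\sigma}\le e^{C_1L}\varepsilon S.$$

So far no constant depends on $\tau$. Now take $\tau=c_4(\log N)^{1/2}(\log\log N)^{1/4}$. Then $L\asymp c_4^2\log N$ for large $N$, and we fix $c_4$ so small that $e^{C_1L}\le N^{1/16}\le\delta^{-1/8}$. This gives $e^{C_1L}\varepsilon\le C\delta^{3/8}\sqrt\tau\le\delta^{1/4}$. Finally,

$$\frac L{5\varepsilon}\asymp\frac{\log N}{\sqrt{\delta\tau}}\asymp m_N.\qquad\square$$

**THEOREM 3.3.** *Let $A$ be layered, and let $B$ be one of the eight preconditioned matrices of section 2. If $1\le m\le c_3m_N$, there is a real unit vector $v$ such that*

$$v^TB^jv=0,\qquad j=1,\dots,m.$$

*Thus GMRES with initial residual $v$ makes no progress in $m$ steps.*

*Proof.* Let $k$ range over the indices with $1\le t_k\le c_0/\delta$, and put $\eta_k=c_1/\sqrt{y(t_k)}$. For large $N$ we have $\delta^{1/4}\le c_1$, so Lemma 3.2 gives

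$$|q(0)|\le\max_k\eta_k|q(y(t_k))|,\qquad\deg q<m.$$

By the Hahn–Banach theorem, there are real numbers $\sigma_k$ with $\sigma=\sum_k|\sigma_k|\le1$ and

$$q(0)=\sum_k\sigma_k\eta_k\,q(y(t_k)),\qquad\deg q<m.$$

Taking $q=1$ shows that $\sigma>0$. Apply Lemma 2.4 in the $k$th block with $\eta=\operatorname{sign}(\sigma_k)\sigma\eta_k$, and call the resulting vector $r_k$. The blocks are orthogonal and invariant. Hence $v=\sum_k(|\sigma_k|/\sigma)^{1/2}r_k$ is a unit vector, and

$$v^T(I-B)^jv=\sum_k\sigma_k\eta_k(1-y(t_k))^{j-1}=1,\qquad j=1,\dots,m.$$

We also have $v^Tv=1$. Expanding $B^j=(I-(I-B))^j$ completes the proof. $\square$

### 3.2. Convergence for Long Cycles.

We place one root in each cluster of small eigenvalues and control the growth of each linear factor with a kernel of Chebyshev type. This treatment of isolated small eigenvalues goes back to Axelsson and Lindskog [2].

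**THEOREM 3.4.** *Let $A$ and $B$ be as in Theorem 3.3. There is a real polynomial $P$ of degree at most $C_3m_N$ with $P(0)=1$ and $\|P(B)\|\le h$.*

*Proof.* Let $\tau=(\log N)^{1/2}(\log\log N)^{1/4}$ and $\mathcal S_\tau=\mathcal S\cap[0,\tau^2]$. By Theorem 1.1, $L=|\mathcal S_\tau|\asymp\log N$, and for $u\ge2$,

$$\Sigma(u):=\sum_{\nu\in\mathcal S}\log^+\frac u{1+\sqrt\nu}=\int_1^u\big|\{\nu\in\mathcal S:1+\sqrt\nu<v\}\big|\,\frac{dv}v\le\frac{Cu^2}{\sqrt{\log u}} .\tag{3.4}$$

Let $n_0=\lceil(\Lambda/(\delta\tau))^{1/2}\rceil$, where $\Lambda$ is a large constant to be chosen. The Fejér kernel

$$\Psi(\sin^2\theta)=\Big(\frac{\sin n_0\theta}{n_0\sin\theta}\Big)^2$$

defines a polynomial $\Psi$ of degree $n_0-1$. It satisfies $\Psi(0)=1$ and $0\le\Psi(y)\le\min(1,1/(n_0^2y))$ on $(0,1]$. Set

$$q(y)=\prod_{\nu\in\mathcal S_\tau}\ \prod_{j=1}^{p-1}\Big[\Big(1-\frac y{y_j(\sqrt\nu)}\Big)\Psi(y)\Big].$$

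Lemma 2.2 gives $y_j(t)\ge c\min(1,\delta(1+t))$. For $0\le y\le1$, each bracket therefore has modulus at most

$$\max\Big(\Psi(y),\ \frac{C_2\tau}{\Lambda(1+\sqrt\nu)}\Big).\tag{3.5}$$

We show that $|q(y)|\le h$ at every point $y=y_j(t_k)$.

If $|k|>\tau$, then $y\ge c\delta\tau$ and $\Psi(y)\le C/\Lambda$. After enlarging $C_2$, the maximum in (3.5) is its second term. Hence

$$\log|q(y)|\le(p-1)\big(L\log(C_2/\Lambda)+\Sigma(\tau)\big).$$

Since $\Sigma(\tau)\le C\log N$, the right side is at most $-\log N$ for $\Lambda$ large.

If $|k|\le\tau$, consider the bracket with $\nu=|k|^2$ and the same $j$. By (2.3) and Lemma 2.3(2), its modulus is at most $Ch^2\tau^2$. By (3.4) and (3.5), the product of the other brackets has modulus at most

$$\exp\big((p-1)\Sigma(C_2\tau/\Lambda)\big)\le\exp(C\Lambda^{-2}\log N)\le N^{1/2},$$

if $\Lambda$ is large and then $N$ is large. Again $|q(y)|\le h$.

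Apply Lemma 2.3(1) to $q^6$, and put $P(z)=f(1-z)$. Then $P(0)=1$ and $\|P(B)\|\le Ch^2\le h$. The degree of $P$ is at most $2+12(p-1)Ln_0\le C_3m_N$. $\square$

Together, Theorems 3.3 and 3.4 also describe unrestarted GMRES. For any relative residual tolerance in $[h,1)$, the worst-case number of steps has order $m_N$.

## 4. Newton GMRES Schwarz Methods.

Let $F$ be twice continuously differentiable near $x^*$, let $M(x)^{-1}$ be continuously differentiable there, and let $F'(x^*)$ and $M(x^*)^{-1}$ be nonsingular. Then $r(x)$ is a diffeomorphism near $x^*$, with $r(x^*)=0$. We write $C_F$ for constants that may depend on $F$ and $M$.

Consider a Newton GMRES step from $x$ to $x^+=x-\alpha z$. Let $r=r(x)$, let $\hat r$ be the final linear residual, and put $\bar r=(1-\alpha)r+\alpha\hat r$. Then $\|\hat r\|\le\|r\|$ and $\bar r-r=E(x)(x^+-x)$, where $E=M^{-1}F'$ for left preconditioning and $E=F'$ for right preconditioning. On the segment from $x$ to $x^+$, the derivative of $r(\cdot)$ equals $E(x)+O(\|r\|)$. Therefore, for $x$ near $x^*$,

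$$\|r(x^+)-\bar r\|\le C_F\|r\|\,\|\bar r-r\|,\qquad\|B(x^+)-B(x)\|\le C_F\|\bar r-r\|.\tag{4.1}$$

A single stagnating residual says nothing about nearby initial vectors. The following lemma shows that stagnation for $2m$ steps traps the method with cycles of length at most $m$.

**LEMMA 4.1.** *Let $B_*=B(x^*)$, and suppose that a unit vector $v$ satisfies $v^TB_*^jv=0$ for $j=1,\dots,2m$. Let $0<\epsilon<1$. Then every neighborhood of $x^*$ contains a nonempty open set of vectors $x^{(0)}$ with the following property. Every sequence of Newton GMRES steps with cycles of length at most $m$ satisfies*

$$\|x^{(\ell)}-x^{(0)}\|\le\epsilon\,\|x^{(0)}-x^*\|,\qquad\ell=0,1,\dots,\tag{4.2}$$

*and converges to a point at which $F\ne0$.*

*Proof.* The vectors $B_*v,\dots,B_*^mv$ are independent. Otherwise, since $B_*$ is nonsingular, $v$ would lie in their span, to which it is orthogonal. For $(r,B)$ near $(v,B_*)$, let $[Br,\dots,B^mr]=UR$ be the QR factorization in which $R$ has positive diagonal. Define

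$$\mathbf c(r,B)=U^Tr=R^{-T}\big(r^TB^jr\big)_{j=1}^m,\qquad V(r,B)=\|\mathbf c(r,B)\|_1 .$$

The map $\mathbf c$ is smooth and vanishes at $(v,B_*)$. Let $Z$ be its derivative with respect to $r$ at that point. If $u$ lies in the range of $U(v,B_*)$, then $v^TB_*^ju=0$ for $1\le j\le m$. It follows that $Zu=U(v,B_*)^Tu$, and hence $ZU(v,B_*)=I$.

For every sufficiently small $\varrho\le1/2$, we thus have on the set $\mathcal N=\{\|r-v\|\le\varrho,\ \|B-B_*\|\le\varrho\}$

$$\|\mathbf c(r',B)-\mathbf c(r,B)-Z(r'-r)\|_1\le\tfrac18\|r'-r\|,\qquad\|(ZU-I)a\|_1\le\tfrac18\|a\|\quad(a\in\mathbb R^m).\tag{4.3}$$

Put $\Theta(r,B)=\|r-v\|+3V(r,B)$.

Fix a small $\sigma>0$ and divide all residuals by $\sigma$. GMRES cycles commute with this scaling. The initial vectors are those $x$ near $x^*$ for which $(r(x)/\sigma,B(x))$ is interior to $\mathcal N$ and satisfies $\Theta<\varrho$. This set is open, and it shrinks to $x^*$ as $\sigma\to0$. For small $\sigma$ it contains the point with $r(x)=\sigma v$. We show that a Newton GMRES step does not leave it.

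A cycle of length $j\le m$ gives $r'=r-Ua$, where $a$ is $\mathbf c(r,B)$ with its last $m-j$ entries set to zero. Thus $\|r'-r\|=\|a\|\le V(r,B)$, and $(r',B)\in\mathcal N$. By (4.3),

$$V(r',B)\le V(r,B)-\|a\|_1+\tfrac14\|a\|\le V(r,B)-\tfrac34\|r'-r\|.$$

So $\Theta$ does not increase, and the argument can be repeated. After all the cycles,

$$V(\hat r,B)\le V(r,B)-\tfrac34\|\hat r-r\|.$$

Again by (4.3), $\mathbf c(\bar r,B)$ differs from $(1-\alpha)\mathbf c(r,B)+\alpha\,\mathbf c(\hat r,B)$ by at most $\frac14\|\bar r-r\|$ in the 1-norm. Therefore

$$V(\bar r,B)\le V(r,B)-\tfrac12\|\bar r-r\|.$$

Let $r^+=r(x^+)/\sigma$ and $B^+=B(x^+)$. By (4.1), both $\|r^+-\bar r\|$ and $\|B^+-B\|$ are at most $C_F\sigma\|\bar r-r\|$. For small $\sigma$ this gives $\|r^+-r\|\le3V(r,B)$. Since also $\|x^+-x^*\|\le C_F\sigma$, the pair $(r^+,B^+)$ is interior to $\mathcal N$. The function $V$ is Lipschitz on $\mathcal N$, so for small $\sigma$,

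$$V(r^+,B^+)\le V(r,B)-\tfrac13\|r^+-r\|.$$

Hence $\Theta(r^+,B^+)\le\Theta(r,B)<\varrho$.

Summing over the Newton steps and undoing the scaling, we obtain

$$\sum_{\ell\ge0}\|r(x^{(\ell+1)})-r(x^{(\ell)})\|<\varrho\sigma\le2\varrho\,\|r(x^{(0)})\|.$$

Since $r(\cdot)$ is bi-Lipschitz near $x^*$, the iterates converge, the residual at the limit is nonzero, and (4.2) holds if $\varrho$ was chosen small enough. $\square$

We can now prove the main result.

**THEOREM 4.2.** *For each $K\ge2$ there are constants $c,C>0$ such that the following holds for all sufficiently large $N$. Let $F$ be twice continuously differentiable near $x^*$, with $F(x^*)=0$ and $F'(x^*)$ layered as in (2.1). Let the slabs be as in section 2, with $2s+1\le\sqrt N$. Precondition (1.3), on either side, by any of the four methods (2.2), and let $m_N$ be given by (1.4).*

(1) *Let $0<\epsilon<1$. Every neighborhood of $x^*$ contains a nonempty open set of initial vectors from which the Newton GMRES method, with all cycles of length at most $c\,m_N$, satisfies (4.2) and converges to a point that does not solve (1.1). The number of cycles in each step and the step lengths $\alpha_\ell\in(0,1]$ are arbitrary.*

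(2) *If $\alpha_\ell=1$ and each step contains a cycle of length at least $C\,m_N$, then for all $x^{(0)}$ in a neighborhood of $x^*$ the iterates converge to $x^*$, and*
$$\|r(x^{(\ell+1)})\|\le\frac2N\,\|r(x^{(\ell)})\|.$$

*Proof.* The matrix $M(x)^{-1}$ is a rational function of the entries of $F'(x)$. By section 2 it is defined and nonsingular at $x^*$, so the hypotheses of this section hold. Part (1) follows from Theorem 3.3 and Lemma 4.1, with $c=c_3/2$.

For part (2), let $C=C_3$ and take $P$ from Theorem 3.4. By continuity, $\|P(B(x))\|\le3h/2$ near $x^*$. No cycle increases the residual, and the long cycle reduces it at least as much as $P$ does. Thus $\|\hat r\|\le\frac32h\|r(x)\|$, and (4.1) gives

$$\|r(x^+)\|\le\big(\tfrac32h+2C_F\|r(x)\|\big)\|r(x)\|\le2h\|r(x)\|$$

when $\|r(x)\|$ is small. The result follows by induction. $\square$

The neighborhoods and open sets may depend on $N$. Affine maps $F$ are allowed, so the theorem also gives the order of the restart length needed for the linear system $Az=b$.

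## 5. The Radiative Transport Problem.

The model equation of [1, section 6] is $-\operatorname{div}(u^\beta\nabla u)=0$ in the unit cube. The temperature is prescribed on two opposite faces, and there is no flux through the other four. We allow any $\beta>0$ and any constant boundary temperatures $u_0,u_N>0$. On the grid of section 2 we use the seven-point finite volume scheme

$$F_P(x)=\sum_{Q\sim P}g(x_P,x_Q),\qquad g(u,v)=\Big(\frac{u+v}2\Big)^\beta(u-v).\tag{5.1}$$

The sum runs over the neighbors of the grid point $P$, and the layers $0$ and $N$ carry the values $u_0$ and $u_N$.

**LEMMA 5.1.** *There is a constant $K$, depending only on $\beta,u_0,u_N$, such that for large $N$ the scheme (5.1) has a positive solution $x^*$ at which $F'(x^*)$ is layered. Moreover, $F'(x)$ is a nonsingular $M$-matrix for $x$ near $x^*$.*

*Proof.* We seek a solution with a constant value $u_i$ on the $i$th layer. Freeze the conductivities in (5.1) and solve the resulting one-dimensional linear problem. This defines a continuous map of the set of vectors with entries between $u_0$ and $u_N$ into itself, and Brouwer's theorem gives a solution. Its flux $g(u_i,u_{i+1})$ does not depend on $i$, so $u_{i+1}-u_i=O(h)$.

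The numbers $g_i^+=\partial_ug(u_i,u_{i+1})$ and $g_i^-=-\partial_vg(u_i,u_{i+1})$ are therefore both of the form $u_i^\beta(1+O(h))$. Put

$$d_0=1,\qquad d_{i+1}=d_i\,g_i^-/g_i^+,\qquad a_i=g_i^+/d_i,\qquad b_i=u_i^\beta/d_i .$$

These numbers are bounded above and away from zero, uniformly in $N$. For a perturbation $e$, the linearized flux between layers $i$ and $i+1$ is $a_i(d_ie_i-d_{i+1}e_{i+1})$. Within layer $i$, the linearized conductivity is $b_id_i$. This is (2.1).

The off-diagonal entries on the stencil are strictly negative at $x^*$, and the others vanish identically. Hence the $M$-matrix property persists near $x^*$. $\square$

Both theories thus apply at $x^*$, for slabs as in section 2 (after enlarging $K$ if necessary). By [1, Theorems 3.3, 3.5, and 5.2], one damped AS, RAS, or MS iteration per Newton step gives local convergence. By Theorem 4.2, GMRES with the same preconditioners needs cycles whose length has order $m_N$. For a fixed number $s$ of overlap layers, this order is

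$$n^{1/6}(\log n)^{3/4}(\log\log n)^{-1/8}$$

in terms of the number $n$ of unknowns.

## 6. Conclusions.

The local convergence theorems of [1] hold for any fixed number of stationary Schwarz iterations. For layered problems on slabs, we have shown that their analogue for Euclidean GMRES requires a restart length of order $m_N$, and that this order suffices. Within a constant factor in the restart length, the worst case changes from almost no progress to a residual reduction by $2/N$ per Newton step. Restriction, two-color multiplicative ordering, and the side of preconditioning can affect only the constants.

These are worst-case and asymptotic statements. We have not computed the constants, and we make no claim about a particular grid or a particular initial vector. The analysis does not cover decompositions with cross points, inexact local solvers, or coarse grid corrections.
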